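\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\err}{\bm{\mathcal{E}}_T}

\title{A Short Proof of the Error Bounds for a Random Feature KL Divergence Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural estimators of the Kullback-Leibler (KL) divergence are trained with biased gradients, which complicates their analysis. For an estimator with $m$ random ReLU features and $T$ samples, Foss and Lamperski gave an explicit error bound of order $m^{-1/2}+T^{-1/3}$. In this paper, we give a short proof of their theorem. In the coordinates formed by the network coefficients and the logarithm of the normalization estimate, the usual telescoping argument for stochastic gradient descent applies, and the bias never has to be bounded. The approximation error follows from Taylor's formula and a textbook Rademacher bound. We obtain the stated constants, apart from a factor that depends on the initial point, which the original statement leaves unspecified. This factor is at most one for zero or uniformly random initialization, is absent from the tuned bound, and cannot be omitted in general. The same proof shows that the algorithm achieves an error of $O(m^{-1/2}+T^{-1/2})$.
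\end{abstract}

\section{Introduction}

A popular way to estimate the Kullback-Leibler (KL) divergence from samples is to maximize a variational lower bound over a neural network. Foss and Lamperski \cite{foss} proposed an algorithm of this kind with a random hidden layer. Their main result, \cite[Theorem~1]{foss}, bounds the error of the parameters that the algorithm actually computes. This paper gives a simpler proof of that result.

\paragraph*{Related Work.}
Variational estimators of divergences are studied in \cite{nguyen,belghazi,sreekumar}. The algorithm of \cite{foss} follows the Mutual Information Neural Estimation (MINE) method \cite{belghazi} in replacing a normalization constant by a moving average. As in the analysis of stochastic compositional gradient descent (SCGD) \cite{wang}, the proof in \cite{foss} bounds the distance from the moving average to its target and treats that distance as a gradient bias.

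We use instead a jointly convex objective with one extra variable. This formulation goes back to \cite{bental}, and its connection with the MINE gradient was observed in \cite{poole}. The closest optimization result is due to Wei, Zhou, Wang, Lin, and Yang \cite{wei}. They use the same joint convexity to prove $O(T^{-1/2})$ rates for a proximal mirror descent method and for SCGD. Their analysis updates the normalization first and draws a second, independent sample for the gradient, whereas the algorithm of \cite{foss} makes both updates simultaneously from one sample. A softplus method with the same rate is analyzed in \cite{gladin}. The telescoping argument we use is the classical one, as in \cite{nemirovski}.

For the approximation error, the combination of Fourier inversion and Taylor's formula comes from \cite{klusowski,lekang}. The identity $t=\sigma(t)-\sigma(-t)$ for the ReLU $\sigma$ is also used in \cite{foss} to remove affine terms. Rademacher bounds for uniform approximation by random features appear in \cite{rahimi,gonon,li}.

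\paragraph*{Contribution.}
The proof in \cite{foss} passes through twelve lemmas and two corollaries. Ours consists of one lemma, two short propositions, and a comparison of constants. There are three simplifications.
\begin{itemize}
\item The tracking and bias analysis is replaced by one scalar Taylor expansion. This also avoids a gap in the original argument (Remark~\ref{rem:gap}).
\item The integral representation needs neither the two infinite-dimensional linear programs nor the explicit spherical integrals of \cite{foss}. The objective ignores constants, and the linear term is absorbed one direction at a time.
\item Chaining and covering numbers are replaced by the contraction inequality.
\end{itemize}

\section{The Estimator and Its Error Bounds}

\paragraph{\bf Notation:}
We follow the notation of \cite{foss}, with bold symbols for random variables. $B_R\subset\R^n$ is the closed Euclidean ball of radius $R$ centered at $0$. The unit sphere $\Sph^{n-1}$ has area $A_{n-1}=2\pi^{n/2}/\Gamma(n/2)$. We write $\sigma(t)=\max\{0,t\}$, $j=\sqrt{-1}$, and $\Pi_\Theta$ for Euclidean projection onto $\Theta$. The symbols $\E_\Prob$ and $\E_\Q$ average only over $\bm{x}\sim\Prob$ and $\bm{y}\sim\Q$, respectively.

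\subsection{Background: KL Divergences and Smoothness}

For $g(x)=\int_{\R^n}e^{j2\pi\omega^\top x}\hat g(\omega)d\omega$, define
$$
\|g\|_{F^k}=\operatorname*{ess\,sup}_{\omega\in\R^n}|\hat g(\omega)|\left(1+(2\pi\|\omega\|_2)^k\right).
$$
A function with $\|g\|_{F^{n+3}}<\infty$ is always identified with its continuous version, which is given by this absolutely convergent integral. The assumptions on the probability measures $\Prob$ and $\Q$ are those of \cite{foss}.

\begin{assumption}\label{as:support}
Both measures are concentrated on a set $\Omega\subset B_R$.
\end{assumption}

\begin{assumption}\label{as:smooth}
For some $\xi\in\R$, $\rho>0$, and $g:\R^n\to\R$ with $\|g\|_{F^{n+3}}\le\rho$, we have $g=\log\frac{d\Prob}{d\Q}+\xi$ on $\Omega$.
\end{assumption}

In particular, $D_{KL}(\Prob\|\Q)=\E_\Prob[g(\bm{x})]-\xi$ and $d\Q=e^{\xi-g}d\Prob$. Define
\begin{align*}
M&=\frac{2A_{n-1}}{(2\pi)^n}\rho, &
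\kappa&=\left(16R^2+32R+21\sqrt nR+36\right)M,\\
C_\Theta&=\left(2R+4+3\sqrt n+4R^{-1}\right)M, &
K&=2RC_\Theta .
\end{align*}
The constants $\kappa$ and $C_\Theta$ are the ones in \cite{foss}. Comparing coefficients shows that $K\le\kappa$.

\subsection{Algorithm}

Draw $\bm{w}_1,\ldots,\bm{w}_m$ uniformly from $\Sph^{n-1}$ and $\bm{b}_1,\ldots,\bm{b}_m$ uniformly from $[-R,R]$, all independently. Let $\bm{\phi}(x)\in\R^m$ have entries $\sigma(\bm{w}_i^\top x+\bm{b}_i)$, and let $\Theta=[-C_\Theta/m,C_\Theta/m]^m$. For $x\in B_R$ and $\theta\in\Theta$,
\begin{equation}\label{eq:size}
\bm{\phi}(x)\in[0,2R]^m\qquad\text{and}\qquad|\bm{\phi}(x)^\top\theta|\le K.
\end{equation}
The negative of the Donsker-Varadhan objective is
$$
\bm{f}(\theta)=-\E_\Prob[\bm{\phi}(\bm{x})^\top\theta]+\log\bm{Z}(\theta),
\qquad\text{where }\bm{Z}(\theta)=\E_\Q\big[e^{\bm{\phi}(\bm{y})^\top\theta}\big].
$$
With $\bm{h}=\bm{\phi}(\cdot)^\top\theta-g$, substituting $d\Q=e^{\xi-g}d\Prob$ and applying Jensen's inequality gives
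\begin{equation}\label{eq:gap}
\bm{f}(\theta)+D_{KL}(\Prob\|\Q)=\log\E_\Prob\big[e^{\bm{h}(\bm{x})}\big]-\E_\Prob[\bm{h}(\bm{x})]\ge0 .
\end{equation}

Let $(\bm{x}_k,\bm{y}_k)\sim\Prob\otimes\Q$ be independent of each other and of the features. For $\alpha,r>0$, the algorithm of \cite{foss} is
\begin{equation}\label{eq:algorithm}
\bm{\theta}_{k+1}=\Pi_\Theta(\bm{\theta}_k+\alpha r\bm{F}_k),\qquad
\bm{z}_{k+1}=\bm{z}_k+\alpha\big(e^{\bm{\phi}(\bm{y}_k)^\top\bm{\theta}_k}-\bm{z}_k\big),
\end{equation}
where
$$
\bm{F}_k=\bm{\phi}(\bm{x}_k)-\bm{a}_k\bm{\phi}(\bm{y}_k),\qquad
\bm{a}_k=e^{\bm{\phi}(\bm{y}_k)^\top\bm{\theta}_k}/\bm{z}_k .
$$
Its output is $\overline{\bm{\theta}}_T=\frac1T\sum_{k=0}^{T-1}\bm{\theta}_k$. The theorem in \cite{foss} does not mention the initial values, but its proof uses the following condition.

\begin{assumption}\label{as:init}
The initial values satisfy $\theta_0\in\Theta$ and $z_0\in\cZ:=[e^{-K},e^K]$.
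\end{assumption}

\subsection{A Random Feature Approximation Result}

The next result supplies a good parameter vector with which to compare the iterates. It is proved in Appendix~\ref{app:approximation}.

\begin{proposition}\label{prop:approx}
Let Assumptions~\ref{as:support} and \ref{as:smooth} hold. There is a vector $\bm{\theta}^\star\in\frac23\Theta$, depending only on the weights and biases, such that for all $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
\bm{f}(\bm{\theta}^\star)+D_{KL}(\Prob\|\Q)\le\frac{K}{\sqrt m}\left(1+\sqrt{2\log(\delta^{-1})}\right).
$$
Moreover, $\bm{f}(\theta)+D_{KL}(\Prob\|\Q)\le K^2/2$ for all $\theta\in\Theta$ and all weights and biases.
\end{proposition}

\subsection{Main Result: Error Bounds}

Written in terms of $K=2RC_\Theta$, the constants of \cite[Theorem~1]{foss} are
\begin{gather*}
b_1=Ke^{4K},\qquad b_2=\frac{C_\Theta^2}{2},\qquad
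b_3=4R^2K(e^{4K}+e^{6K})+2R^2(1+e^{2K})^2,\qquad b_4=Ke^{5K},\\
\beta_1=\left(2^{-2/3}+2^{1/3}\right)b_1^{1/3}b_4^{2/3},\qquad\beta_2=2\sqrt{b_2b_3}.
\end{gather*}
Here is the theorem, with the dependence on $\theta_0$ made explicit. The proof is in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:support}--\ref{as:init} hold, and set
$$
\err=\E[\bm{f}(\overline{\bm{\theta}}_T)|\bm{w},\bm{b}]+D_{KL}(\Prob\|\Q),\qquad
\chi=\left(\frac23+\frac{\sqrt m\|\theta_0\|_2}{C_\Theta}\right)^2<3 .
$$
For all $\delta\in(0,1)$, with probability at least $1-\delta$ over the weights and biases,
\begin{equation}\label{eq:main}
|\err|\le\frac{2\kappa}{\sqrt m}\left(\sqrt n+\sqrt{\log(\delta^{-1})}\right)
+\frac{b_1}{\alpha T}+\frac{\chi b_2}{\alpha rTm}+b_3\alpha rm+b_4\sqrt\alpha .
\end{equation}
On the same event, if $T\ge2$, $\alpha=2^{2/3}T^{-2/3}$, and $r=\frac{T^{1/6}}{m}2^{-2/3}\sqrt{b_2/b_3}$, then
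\begin{equation}\label{eq:tuned}
|\err|\le\frac{2\kappa}{\sqrt m}\left(\sqrt n+\sqrt{\log(\delta^{-1})}\right)+\beta_1T^{-1/3}+\beta_2T^{-1/2}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:init}
Bound \eqref{eq:tuned} is exactly the tuned bound of \cite{foss}, and it holds for every $\theta_0\in\Theta$. Bound \eqref{eq:main} is printed in \cite{foss} with $1$ in place of $\chi$. That form follows whenever $\theta_0\in\frac13\Theta$, and in particular for $\theta_0=0$. It also holds when $\theta_0$ is drawn independently and uniformly from $\Theta$ and included in the expectation; see Appendix~\ref{appss:pf}.

For arbitrary $\theta_0\in\Theta$ the printed form is false, as Appendix~\ref{app:init} shows. The printed $b_2$ corresponds to the radius of $\Theta$. The lemmas of \cite{foss} use the diameter, which gives $4b_2$, and \eqref{eq:main} always implies the bound with that constant.
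\end{remark}

\begin{remark}
For $\alpha\le1$, the proof gives \eqref{eq:main} with $b_4\alpha$ in place of $b_4\sqrt\alpha$; see \eqref{eq:sharp}. So the choice $\alpha=T^{-1/2}$, $r=1/m$ yields an error of $O(m^{-1/2}+T^{-1/2})$. The rate in $T$ matches the one obtained in \cite{wei} for related algorithms.
\end{remark}

\begin{remark}\label{rem:gap}
When the recursion for $\bm{z}_k-\bm{Z}(\bm{\theta}_k)$ is unrolled in the proof of \cite[Lemma~11]{foss}, the increments $\bm{Z}(\bm{\theta}_i)-\bm{Z}(\bm{\theta}_{i+1})$ acquire a factor $\alpha$ that is not in the one-step recursion. Without that factor, the tracking bound contains a term of order $rm$, which grows like $T^{1/6}$ for the tuned step sizes. Our proof of Theorem~\ref{thm:main} uses no tracking bound.
\end{remark}

\section{Conclusion}
We proved the error bounds of \cite{foss} without estimating the gradient bias. The moving average is treated as a descent step in one more variable of a convex objective, which shortens the analysis and improves the rate in $T$. The constants remain exponential in $K$, because the proof uses only worst-case bounds on the ratios $\bm{a}_k$.

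\appendix

\section{Elementary Background Results}

We use three textbook inequalities. Below, $\bm{\epsilon}_1,\ldots,\bm{\epsilon}_m$ are independent uniform signs, independent of everything else.

\begin{fact}[{Rademacher bound; \cite[Theorem~3.3]{mohri}, after an affine change}]\label{fact:rad}
Let $\bm{\zeta}_1,\ldots,\bm{\zeta}_m$ be IID, and let $\Phi$ be a family of functions with values in $[-K,K]$. With probability at least $1-\delta$,
$$
\sup_{\varphi\in\Phi}\left(\frac1m\sum_{i=1}^m\varphi(\bm{\zeta}_i)-\E[\varphi(\bm{\zeta}_1)]\right)
\le\frac2m\E\left[\sup_{\varphi\in\Phi}\sum_{i=1}^m\bm{\epsilon}_i\varphi(\bm{\zeta}_i)\right]+K\sqrt{\frac{2\log(\delta^{-1})}{m}} .
$$
\end{fact}
Our family will be continuously indexed by $B_R$, so these suprema are measurable.

\begin{fact}[{Contraction; \cite[Lemma~26.9]{shalev}}]\label{fact:contraction}
If $\psi_1,\ldots,\psi_m:\R\to\R$ are $L$-Lipschitz and $S\subset\R^m$ is bounded, then
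$\E[\sup_{t\in S}\sum_i\bm{\epsilon}_i\psi_i(t_i)]\le L\,\E[\sup_{t\in S}\sum_i\bm{\epsilon}_it_i]$.
\end{fact}

\begin{fact}[Hoeffding's lemma \cite{hoeffding}]\label{fact:hoeffding}
If $\bm{\zeta}$ takes values in an interval of length $L$, then $\log\E[e^{\bm{\zeta}}]-\E[\bm{\zeta}]\le L^2/8$.
\end{fact}

\section{Smooth Functions and Approximation}\label{app:approximation}

In this appendix, $(\bm{w},\bm{b})$ denotes a single uniform draw from $\Sph^{n-1}\times[-R,R]$.

\subsection{An Integral Representation up to a Constant}

\begin{lemma}\label{lem:integral}
If $g:\R^n\to\R$ has $\|g\|_{F^{n+3}}\le\rho$, then there are a constant $c$ and a function $\ell$ with $|\ell|\le\frac23C_\Theta$ such that
$$
g(x)=c+\E[\ell(\bm{w},\bm{b})\sigma(\bm{w}^\top x+\bm{b})]\qquad\text{for all }x\in B_R .
$$
\end{lemma}

\begin{proof}
Change $\hat g$ on a null set so that the bound defining the norm holds everywhere. In polar coordinates $\omega=sw/(2\pi)$, the inversion formula reads $g(x)=\E[G_{\bm{w}}(\bm{w}^\top x)]$, where
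$$
G_w(t)=\frac{A_{n-1}}{(2\pi)^n}\operatorname{Re}\int_0^\infty e^{jst}\,\hat g\!\left(\frac{sw}{2\pi}\right)s^{n-1}ds .
$$
For $i=1,2$, differentiating under the integral and splitting at $s=1$ gives
$$
|G_w^{(i)}(t)|\le\frac M2\int_0^\infty\frac{s^{n-1+i}}{1+s^{n+3}}ds\le\frac M2\left(\frac1{n+i}+\frac1{3-i}\right)\le\frac23M .
$$
For fixed $w$ and $|t|\le R$, Taylor's formula at $-R$ and $\E[\bm{b}]=0$ give
\begin{align*}
G_w(t)&=G_w(-R)+G_w'(-R)(t+R)+\int_{-R}^RG_w''(-b)\sigma(t+b)db\\
&=G_w(-R)+RG_w'(-R)+\E\left[G_w'(-R)(t+\bm{b})+2RG_w''(-\bm{b})\sigma(t+\bm{b})\right].
\end{align*}
Write $t+\bm{b}=\sigma(t+\bm{b})-\sigma(-t-\bm{b})$, put $t=w^\top x$, and average over $w$. Since $(-\bm{w},-\bm{b})$ has the same law as $(\bm{w},\bm{b})$, the representation holds with
$$
\ell(w,b)=G_w'(-R)-G_{-w}'(-R)+2RG_w''(-b).
$$
Finally, $|\ell|\le\frac23(2+2R)M\le\frac23C_\Theta$.
\end{proof}

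\subsection{Proof of Proposition~\ref{prop:approx}}

Set $\bm{\theta}_i^\star=\ell(\bm{w}_i,\bm{b}_i)/m$ and $\bm{h}=\bm{\phi}(\cdot)^\top\bm{\theta}^\star-g$. For $x\in B_R$, let
$$
\varphi_x(w,b)=\ell(w,b)\left(\sigma(w^\top x+b)-\E_\Prob[\sigma(w^\top\bm{x}+b)]\right)\in[-K,K].
$$
By \eqref{eq:gap} and Lemma~\ref{lem:integral}, whose constant $c$ cancels,
$$
\bm{f}(\bm{\theta}^\star)+D_{KL}(\Prob\|\Q)\le\sup_{x\in B_R}\bm{h}(x)-\E_\Prob[\bm{h}(\bm{x})]
=\sup_{x\in B_R}\left(\frac1m\sum_{i=1}^m\varphi_x(\bm{w}_i,\bm{b}_i)-\E[\varphi_x(\bm{w},\bm{b})]\right).
$$
For fixed $(w,b)$, $\varphi_x(w,b)$ is a $C_\Theta$-Lipschitz function of $w^\top x$. So Fact~\ref{fact:contraction}, applied conditionally on the features, gives
$$
\E\left[\sup_{x\in B_R}\sum_{i=1}^m\bm{\epsilon}_i\varphi_x(\bm{w}_i,\bm{b}_i)\right]
\le C_\Theta R\,\E\left\|\sum_{i=1}^m\bm{\epsilon}_i\bm{w}_i\right\|_2\le\frac{K\sqrt m}{2},
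$$
where the last step uses $\E\|\sum_i\bm{\epsilon}_i\bm{w}_i\|_2^2=m$. Fact~\ref{fact:rad} now gives the first claim.

For $\theta\in\Theta$, the function $\bm{\phi}(\cdot)^\top\theta$ is $C_\Theta$-Lipschitz on $B_R$, and by Lemma~\ref{lem:integral} so is $g$. Their difference therefore takes values in an interval of length $2K$. The second claim follows from \eqref{eq:gap} and Fact~\ref{fact:hoeffding}.
\hfill$\blacksquare$

\section{Proof of the Main Result}\label{app:proof}

\subsection{Convex Optimization Analysis}

\begin{proposition}\label{prop:opt}
Let Assumptions~\ref{as:support} and \ref{as:init} hold, and let $\alpha\in(0,1]$ and $r>0$. For all weights and biases and all $\theta^\star\in\Theta$,
$$
\E[\bm{f}(\overline{\bm{\theta}}_T)|\bm{w},\bm{b}]-\bm{f}(\theta^\star)\le
\frac{2K^2}{\alpha T}+\frac{\|\theta_0-\theta^\star\|_2^2}{2\alpha rT}+2R^2e^{4K}\alpha rm+\left(K+\tfrac12\right)Ke^{4K}\alpha .
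$$
\end{proposition}

\begin{proof}
Fix the weights and biases, and let $\E_k$ denote expectation given the samples before step $k$. The function
$$
\bm{J}(\theta,u)=-\E_\Prob[\bm{\phi}(\bm{x})^\top\theta]+\E_\Q\big[e^{\bm{\phi}(\bm{y})^\top\theta-u}\big]+u-1
$$
is jointly convex. Its minimum over $u$ is $\bm{f}(\theta)$, attained at $u=\log\bm{Z}(\theta)$. In particular, $\bm{f}$ is convex. Put $\bm{u}_k=\log\bm{z}_k$ and $u^\star=\log\bm{Z}(\theta^\star)$. By \eqref{eq:size} and induction, $\bm{z}_{k+1}$ is a convex combination of points of $\cZ$. Hence $\bm{u}_k$ and $u^\star$ lie in $[-K,K]$.

Differentiation shows that $\E_k[(\bm{F}_k,\bm{a}_k-1)]=-\nabla\bm{J}(\bm{\theta}_k,\bm{u}_k)$, whatever the value of $\bm{z}_k$. So convexity gives
\begin{equation}\label{eq:convex}
\E_k\left[\bm{F}_k^\top(\bm{\theta}_k-\theta^\star)+(\bm{a}_k-1)(\bm{u}_k-u^\star)\right]
\le\bm{J}(\theta^\star,u^\star)-\bm{J}(\bm{\theta}_k,\bm{u}_k)\le\bm{f}(\theta^\star)-\bm{f}(\bm{\theta}_k).
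\end{equation}
The two terms on the left are the first-order changes of the two parts of
$$
\bm{V}_k=\frac{\|\bm{\theta}_k-\theta^\star\|_2^2}{2\alpha r}+\frac{(\bm{u}_k-u^\star)^2}{2\alpha}.
$$

Indeed, each entry of $\bm{F}_k$ is a difference of two numbers in $[0,2Re^{2K}]$. Since the projection is non-expansive,
\begin{equation}\label{eq:thetaStep}
\frac{\|\bm{\theta}_{k+1}-\theta^\star\|_2^2-\|\bm{\theta}_k-\theta^\star\|_2^2}{2\alpha r}
\le\bm{F}_k^\top(\bm{\theta}_k-\theta^\star)+2R^2e^{4K}\alpha rm .
\end{equation}
On $\cZ$, the function $v(z)=\frac12(\log z-u^\star)^2$ satisfies
$$
v'(z)=\frac{\log z-u^\star}{z},\qquad v''(z)=\frac{1+u^\star-\log z}{z^2}\le(1+2K)e^{2K}.
$$
The increment $\bm{z}_{k+1}-\bm{z}_k=\alpha\bm{z}_k(\bm{a}_k-1)$ has magnitude at most $\alpha(e^K-e^{-K})$, so Taylor's theorem gives
\begin{equation}\label{eq:zStep}
\frac{v(\bm{z}_{k+1})-v(\bm{z}_k)}{\alpha}\le(\bm{a}_k-1)(\bm{u}_k-u^\star)+\left(K+\tfrac12\right)(e^{2K}-1)^2\alpha .
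\end{equation}
Here $(e^{2K}-1)^2=\big(\int_0^K2e^{2t}dt\big)^2\le Ke^{4K}$ by the Cauchy-Schwarz inequality.

Adding \eqref{eq:thetaStep} and \eqref{eq:zStep} and using \eqref{eq:convex} gives
$$
\bm{f}(\bm{\theta}_k)-\bm{f}(\theta^\star)\le\bm{V}_k-\E_k[\bm{V}_{k+1}]+2R^2e^{4K}\alpha rm+\left(K+\tfrac12\right)Ke^{4K}\alpha .
$$
Take expectations and average over $k=0,\ldots,T-1$. The result follows from convexity of $\bm{f}$, $\bm{V}_T\ge0$, and $|\bm{u}_0-u^\star|\le2K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{appss:pf}

It remains to compare constants. Let $b_\star=b_1^{1/3}b_4^{2/3}=Ke^{14K/3}$. Then
$$
4K^2\le b_1\le b_\star\le b_4,\qquad 2R^2e^{4K}\le b_3,\qquad\left(K+\tfrac12\right)Ke^{4K}\le b_\star,
$$
where the last inequality uses $K+\frac12\le1+\frac23K+\frac29K^2\le e^{2K/3}$.

Apply Proposition~\ref{prop:opt} to the vector $\bm{\theta}^\star$ of Proposition~\ref{prop:approx}. Since $\|\bm{\theta}^\star\|_2\le\frac23C_\Theta/\sqrt m$, we have $\frac12\|\theta_0-\bm{\theta}^\star\|_2^2\le\chi b_2/m$. (For $\theta_0$ uniform on $\Theta$, the mean of the left side is at most $(\frac13+\frac49)b_2/m\le b_2/m$, which gives the claim in Remark~\ref{rem:init}.) Together with \eqref{eq:gap}, this shows that with probability at least $1-\delta$, for all $\alpha\le1$,
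\begin{equation}\label{eq:sharp}
0\le\err\le\frac K{\sqrt m}\left(1+\sqrt{2\log(\delta^{-1})}\right)+\frac{b_1}{\alpha T}+\frac{\chi b_2}{\alpha rTm}+b_3\alpha rm+b_\star\alpha .
\end{equation}
This implies \eqref{eq:main}, because $K\le\kappa$ and $b_\star\alpha\le b_4\sqrt\alpha$. If $\alpha>1$ and the iterates are defined, then \eqref{eq:main} follows from $0\le\err\le K^2/2\le b_4$.

Now take the tuned step sizes, for which $\alpha\le1$ and $\alpha rm=\sqrt{b_2/(b_3T)}$. If $T\le512$, then $0\le\err\le K^2/2\le b_\star/8\le\beta_1T^{-1/3}$. Otherwise, use $\chi<3$ and
$$
b_2b_3=\tfrac12K^3(e^{4K}+e^{6K})+\tfrac14K^2(1+e^{2K})^2\le K^2(K+1)e^{6K}\le b_\star^2
$$
to bound the sum of the last four terms of \eqref{eq:sharp} by
$$
\beta_2T^{-1/2}+\left(2^{-2/3}+2T^{-1/6}+2^{2/3}T^{-1/3}\right)b_\star T^{-1/3}.
$$
For $T\ge512$ we have $2T^{-1/6}+2^{2/3}T^{-1/3}<1<2^{1/3}$, and \eqref{eq:tuned} follows.
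\hfill$\blacksquare$

\section{Dependence on the Initial Point}\label{app:init}

This appendix supports Remark~\ref{rem:init}. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}
There are instances satisfying Assumptions~\ref{as:support}--\ref{as:init} for which \eqref{eq:main}, with $\delta=1/2$ and with $\chi$ replaced by $1$, fails with probability arbitrarily close to $1$.
\end{proposition}

\begin{proof}
\emph{The instance.} Take $n=R=1$, so that $C:=C_\Theta=26\rho/\pi$. For a small enough $\gamma\in(0,1/4)$, there is an even $g_0\in C_c^\infty(\R)$ with $\|g_0\|_{F^4}\le\pi/26$ and $g_0(x)=-\gamma|x|$ for $\frac12\le|x|\le1$. Let $g=Cg_0$, so that $\|g\|_{F^4}\le\rho$. For $\epsilon\in(0,1/2)$, set
$$
d(b)=\tfrac12\min\{\epsilon,1-|b|\},\qquad\mu=\E[d(\bm{b}_1)]+\gamma\epsilon,\qquad\nu=\E[d(\bm{b}_1)^2],\qquad\tau=\mu/\nu .
$$
As $\epsilon\to0$, we have $\mu\tau\to(1+2\gamma)^2$ and $\epsilon\tau\to2+4\gamma$. Fix $\epsilon$ with $(1-\epsilon)\mu\tau>1$ and $\epsilon\tau\le4$. Then fix $\rho$ so large that
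\begin{equation}\label{eq:violate}
(1-\epsilon)C\mu/2+\log\epsilon>C/(2\tau).
\end{equation}
Let $U_1$ and $U_0$ be uniform on $\{\pm1\}$ and $\{\pm(1-\epsilon)\}$, respectively. The mean of the $i$th feature under $U_1$ exceeds its mean under $U_0$ by exactly $d(\bm{b}_i)$. Take $\Prob=\epsilon U_1+(1-\epsilon)U_0$ and $d\Q\propto e^{-g}d\Prob$.

Start from $\theta_0=(C/m,\ldots,C/m)$ and $z_0=1$, with $T=m$, $\alpha=T^{-2/3}$, and $\eta:=\alpha r=C\tau/(mT)$. Let $m\to\infty$ along one IID sequence of features. The right side of \eqref{eq:main}, with $1$ in place of $\chi$, tends to $C/(2\tau)$. The $O(\cdot)$ and $o(1)$ terms below are uniform in $i$ and $k$, and hold for almost every feature sequence.

\emph{A reference path.} Define $s$ and $H$ on $[0,\tau]$ by
$$
s(0)=0,\qquad\dot s=\frac{\epsilon e^H}{\epsilon e^H+1-\epsilon}-\epsilon,\qquad H=C(\mu-\nu s).
$$
The value $s=\tau$ is an equilibrium and $0<\dot s<1$ below it, so $0\le s(t)\le t$. Let $t_k=k\tau/T$, and let $\bm{\vartheta}_k$ have entries $\frac Cm(1-s(t_k)d(\bm{b}_i))$. Then $\bm{\vartheta}_0=\theta_0$, and $\bm{\vartheta}_k\in\Theta$ for $k\le T$ because $\epsilon\tau\le4$.

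By the strong law of large numbers, at the four support points $\bm{\phi}(x)^\top\bm{\vartheta}_k-g(x)$ is within $o(1)$ of
$$
C\,\E\left[(1-s(t_k)d(\bm{b}_1))\sigma(\bm{w}_1x+\bm{b}_1)\right]-g(x).
$$
This function is even, and its value at $1$ exceeds its value at $1-\epsilon$ by $H(t_k)$. Differentiating \eqref{eq:gap} then shows that entry $i$ of $\nabla\bm{f}(\bm{\vartheta}_k)$ is $\dot s(t_k)d(\bm{b}_i)+o(1)$. Hence
$$
\bm{\vartheta}_{k+1}=\bm{\vartheta}_k-\eta(\nabla\bm{f}(\bm{\vartheta}_k)+\bm{e}_k),\qquad\|\bm{e}_k\|_\infty=o(1).
$$

\emph{The iterates follow the path.} From here on, condition on the features. Let $\bm{\Delta}_k=\bm{z}_k-\bm{Z}(\bm{\theta}_k)$. Since $\|\bm{\theta}_{k+1}-\bm{\theta}_k\|_1=O(1/T)$, we have $\bm{\Delta}_{k+1}=(1-\alpha)\bm{\Delta}_k+\alpha\bm{N}_k+O(1/T)$, where the $\bm{N}_k$ are bounded martingale differences. Unrolling gives
$$
\E|\bm{\Delta}_k|=O\left((1-\alpha)^k+\sqrt\alpha+(\alpha T)^{-1}\right),
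$$
whose average over $k<T$ is $o(1)$. Also, $\|\E_k[\bm{F}_k]+\nabla\bm{f}(\bm{\theta}_k)\|_\infty=O(|\bm{\Delta}_k|)$. Non-expansiveness of $\Pi_\Theta$, monotonicity of $\nabla\bm{f}$, and $\|\bm{\theta}_k-\bm{\vartheta}_k\|_1\le2C$ now give
$$
\E\|\bm{\theta}_{k+1}-\bm{\vartheta}_{k+1}\|_2^2\le\E\|\bm{\theta}_k-\bm{\vartheta}_k\|_2^2+O\left(\eta\E|\bm{\Delta}_k|+\eta\|\bm{e}_k\|_\infty+\eta^2m\right).
$$
Summing, with $\eta T=C\tau/m$, shows that $m\E\|\bm{\theta}_k-\bm{\vartheta}_k\|_2^2=o(1)$.

Since $\bm{f}$ is $2\sqrt m$-Lipschitz, replacing $\overline{\bm{\theta}}_T$ by the average of the $\bm{\vartheta}_k$ changes $\err$ by $o(1)$. With $\overline H=\frac1T\sum_{k<T}H(t_k)\ge C\mu/2$, identity \eqref{eq:gap} gives
$$
\err=\log\big(\epsilon e^{\overline H}+1-\epsilon\big)-\epsilon\overline H+o(1)\ge(1-\epsilon)C\mu/2+\log\epsilon+o(1).
$$
By \eqref{eq:violate}, the bound almost surely fails for all large $m$.
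\end{proof}

\end{document}
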